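# The Exact Exponent of Planning in POMDPs with State Requests

Claude

*Autonomous unpublished manuscript*

## Abstract

In a POMDP with state requests, the agent may pay a price $c$ to see the hidden state before it acts. Existing guarantees for this model require a search that is exponential in the horizon. We show that the cost of planning is instead governed by the price. With $A$ actions and a fixed tolerated loss $\varepsilon<c$ per step, a policy can be computed in time $A^{\lceil c/\varepsilon\rceil+o(1)}$ times a polynomial in the numbers of states and observations and in the horizon. Unless $c/\varepsilon$ is an integer, the horizon enters only through its logarithm. The exponent $\lceil c/\varepsilon\rceil$ is optimal for all algorithms under the Strong Exponential Time Hypothesis. The same lower bound holds unconditionally for planners based on Bellman backups and convex interpolation. We also obtain an approximation scheme for the long-run average value, whose approximation is undecidable without requests.

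## 1 Introduction

A *Partially Observable Markov Decision Process (POMDP)* describes an agent that acts without seeing the state of its environment. Often the state can be bought: a robot can switch on an expensive sensor, and a physician can order a test. Avalos et al. (2024) formalized this as the *POMDP with State Requests (POMDP-SR)*. They observed that requests enlarge the search tree, and proposed AEMS-SR, which merges the nodes at which the state is known. They proved that it eventually reaches any accuracy, but gave no bound on its running time.

This leaves open whether the option to request the state makes planning easier, and by how much. A POMDP-SR can be rewritten as an ordinary POMDP, but ordinary POMDPs are hard even to approximate (Lusena et al., 2001; Madani et al., 2003). One can also limit the number of steps between requests. The guarantee of Kapoor and Nair (2025) for this approach needs a limit proportional to the horizon $1/(1-\gamma)$, and hence exponential time.

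We show that for a loss of $\varepsilon$ per step, enumerating action sequences of length $\lceil c/\varepsilon\rceil$ is both sufficient and essentially unavoidable. We make no assumption on the dynamics, the free observations, or the size of the rewards.

We make three contributions.

1. We introduce SCP-SR (Sampled Cutting Planes with State Requests), which attains this exponent. It samples observations, and it does so with polynomial accuracy even though exponentially rare events can determine the value.
2. We prove that, under the Strong Exponential Time Hypothesis, no algorithm has a smaller exponent.
3. We prove the same lower bound, with no hypothesis, for planners based on Bellman backups and convex interpolation.

## 2 Background

**POMDPs** A POMDP has $n$ states $\mathcal S$, $A\ge2$ actions $\mathcal A$, observations $\Omega$, rewards $R(s,a)$, a discount $\gamma\in(0,1)$, and a kernel $P(s',o\mid s,a)$. The kernel may have total mass below one, and the missing mass is the probability that the episode ends. We write $\tau(b,a,o)$ for the update of a belief $b$, and $f(b,a)=\sum_s b(s)f(s,a)$ for any function $f$. A *corner* is a belief concentrated on one state, and we identify it with that state.

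**State requests** Before each action the agent may pay $c>0$ and see the current state. The value of a policy $\pi$, net of these payments, is $V^\pi$, and the optimal value is $V^*$. The agent starts in a known state $s_0$. The discounted duration of $\pi$ is
$$H^\pi=\sum_{t\ge0}\gamma^t\Pr(\text{the episode is running at time }t)\in\Big[1,\frac1{1-\gamma}\Big].$$
All numbers in the model are fractions with a common denominator, written with at most $\ell$ bits. The horizon and the rewards may therefore be as large as $2^\ell$.

**AEMS-SR** The algorithm of Avalos et al. grows a graph in which only corners have several parents, and it evaluates the fringe with offline bounds. This alone does not remove the dependence on the horizon. Consider their two-state example: the state is redrawn at every step, a guess earns $\pm1$, and $c=0.1$. At the uniform belief, $(1-\gamma)V^*=0.9$. With the fixed Q-MDP bound, any request-free path that reaches the fringe after $d$ steps keeps the normalized upper bound at least $\gamma^{d+1}$. Certifying a loss of $0.05$ thus takes $2^{\Omega(1/(1-\gamma))}$ nodes.

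**SETH** We use the randomized Strong Exponential Time Hypothesis (Impagliazzo and Paturi, 2001). By the sparsification lemma (Impagliazzo et al., 2001), it implies the following. For every $\eta>0$ there is a constant $D$ such that no bounded-error algorithm decides satisfiability of CNF formulas with $N$ variables and at most $DN$ clauses in time $O(2^{(1-\eta)N})$.

## 3 Framework

**The planning problem** The *loss* of a policy is $(1-\gamma)(V^*(s_0)-V^\pi(s_0))$. An *$\varepsilon$-planner* returns, with probability at least $2/3$, a policy of loss at most $\varepsilon$. The policy may be a randomized online procedure, and time bounds apply both to its construction and to each of its decisions. An *$\varepsilon$-estimator* returns, with the same probability, an interval of length $\varepsilon$ containing $(1-\gamma)V^*(s_0)$. In all lemmas and proofs we rescale the rewards so that $c=1$.

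**Plans** Fix an integer $k\ge1$. A *plan* $\rho$ starts at a corner $s(\rho)$ and takes $T$ actions without a request, where $1\le T\le k$. It then requests the state, unless the episode has ended. Both the actions and $T$ may depend on observations and on coin tosses.

Let $R^\rho$ be the expected discounted reward of the plan, including the closing request. Let $P^\rho(s')$ be the discounted probability that this request reveals $s'$. The *surplus* of $\rho$ at a vector $v\in\mathbb R^{\mathcal S}$ is
$$G^\rho(v)=R^\rho+\sum_{s'}P^\rho(s')v(s')-v(s(\rho)).$$

A *corner policy* $\sigma$ draws a plan with probability $\sigma(\rho\mid s)$ at the start and after each request. Let $P^\sigma$ be the resulting matrix between corners, and put $\Psi^\sigma=(I-P^\sigma)^{-1}$. Its Bellman equation gives, for every $v$,
$$V^\sigma(s_0)-v(s_0)=\sum_s\Psi^\sigma(s_0,s)\sum_\rho\sigma(\rho\mid s)\,G^\rho(v).\tag{1}$$

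Let $v^\circ(s)$ be the best value from $s$ among policies that never take more than $k$ actions without a request. This restricted problem is a finite MDP, whose state is the last revealed state together with the history since. Hence some corner policy attains $v^\circ$, and $G^\rho(v^\circ)\le0$ for every plan. We write $H^\circ$ for the discounted duration of that policy.

**Lemma 1.** *For an optimal policy $\pi^*$,*
$$0\le V^*(s_0)-v^\circ(s_0)\le\frac{H^{\pi^*}-1}{k}\le\frac{\gamma}{k(1-\gamma)}.$$

*Proof.* Follow $\pi^*$, add requests at times $k,2k,\dots$ where it makes none, and ignore their answers. Let $w_t$ be the $t$-th term of $H^{\pi^*}$. These terms are non-increasing, so the added cost is at most $\sum_{i\ge1}w_{ik}\le\frac1k\sum_{t\ge1}w_t$. ∎

Solving the finite MDP directly takes time $(A|\Omega|)^{O(k)}$, up to polynomial factors. To remove $|\Omega|$ from the base we sample observations. The difficulty is that corner values can differ by $2^\ell$, so an exponentially small error in $P^\rho$ can ruin a policy.

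**Slacks** The *slack* of a pair $j=(s,a)$ at $v$ is
$$y_v(j)=v(s)-R(s,a)-\gamma\sum_{s',o}P(s',o\mid s,a)\,\big(v(s')-1\big).$$
We identify $j$ with the one-step plan that plays $a$ and then requests. Thus $G^j(v)=-y_v(j)$, and in particular $y_{v^\circ}\ge0$. Slacks can be computed exactly.

**Lemma 2.** *Let $b_t$ and $a_t$ be the beliefs and actions of a plan $\rho$. Put*
$$\kappa^\rho=\mathbb E\sum_{t=1}^{T-1}\gamma^t,\qquad \mu^\rho(s,a)=\mathbb E\sum_{t=0}^{T-1}\gamma^t\,b_t(s)\,\mathbf 1\{a_t=a\}.$$
*Then $G^\rho(v)=\kappa^\rho-\sum_j\mu^\rho(j)\,y_v(j)$ for every $v$.*

*Proof.* Let $I_t$ indicate that the episode is running at time $t$. Since $b_t$ is the conditional law of $s_t$,
$$\sum_j\mu^\rho(j)y_v(j)=\mathbb E\sum_{t<T}\gamma^t\Big(v(s_t)-R(s_t,a_t)-\gamma I_{t+1}\big(v(s_{t+1})-1\big)\Big).$$
The right side telescopes to $\kappa^\rho-G^\rho(v)$. ∎

In words, a plan earns one unit for each request it skips and pays the slack of each action. When slacks are nonnegative, the best surplus still available at any belief lies in $[0,k]$, since the agent can always request at once. This bounded range is what makes sampling possible.

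## 4 Online planning: SCP-SR

**Theorem 3.** *There is an absolute constant $C$ with the following property. Given a POMDP-SR, an integer $k\ge1$ and $\delta,\beta\in(0,1)$, SCP-SR runs in time*
$$(CA\log 2A)^k\cdot\operatorname{poly}\big(n,|\Omega|,\ell,\log A,1/\delta,\log(1/\beta)\big).$$
*With probability at least $1-\beta$, it returns a policy of loss at most $c(\gamma/k+\delta)$ and an interval of that length containing $(1-\gamma)V^*(s_0)$. Each decision of the policy obeys the same time bound.*

The degree of the polynomial does not depend on $k$. For a fixed ratio $c/\varepsilon$, take $k=\lceil c/\varepsilon\rceil$. If the ratio is not an integer, a constant $\delta$ gives loss at most $\varepsilon$. If it is an integer, take $\delta=(1-\gamma)/k$.

An arbitrary initial belief can be handled by a dummy start state that leads to it. For $\gamma\ge1/2$, the loss from that belief is then at most $c(1/k+2\delta)$.

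*Proof sketch.* The vector $v^\circ$ minimizes $v(s_0)$ subject to $G^\rho(v)\le0$ for all plans. We solve this linear program by the ellipsoid method, and we find violated constraints by sampled lookahead. Each sampled constraint is padded with one-step constraints, so that it remains valid despite the sampling error. The dual solution then describes a mixture of plans whose weights we know to a small *relative* error. Relative errors, unlike absolute ones, are harmless at every horizon. Full proofs for this section are in the Appendix. ∎

### 4.1 Sampled lookahead

Fix $v$ with $y_v\ge0$. Put $W_0=0$ and, for $1\le h\le k$,
$$M_h(b,a)=\sum_oP(o\mid b,a)\,W_{h-1}(\tau(b,a,o)),$$
$$W_h(b)=\max\Big\{0,\ \max_a\big[1-y_v(b,a)+\gamma M_h(b,a)\big]\Big\}.\tag{2}$$
The option $0$ is a request, and $0\le W_h\le h$. By Lemma 2 and backward induction, the largest surplus of a plan that starts with $(s,a)$ is
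$$q_v(s,a)=-y_v(s,a)+\gamma M_k(s,a).$$
Write $\Lambda=C_0A\log 2A$, where $C_0$ is a sufficiently large absolute constant.

**Lemma 4.** *For every belief $b$, $1\le h\le k$ and $i\ge1$, one can compute estimates $\hat M_h(b,a)\in[0,k-1]$ for all $a$ such that*
$$\big\|\max_a|\hat M_h(b,a)-M_h(b,a)|\big\|_{L^2}\le k2^{-i}.$$
*This takes at most $\Lambda^h16^i$ sampled belief updates and slack evaluations.*

The *lookahead plan* for $(v,s,a)$ first plays $a$ at $s$. At each later belief, with $h$ further actions allowed, it takes the best option in (2), using fresh estimates with $k2^{-i}\le\delta/(2k)$. Each decision loses at most $\delta/k$ in expectation. The plan $\rho$ therefore satisfies
$$G^\rho(v)\ge q_v(s,a)-\delta.\tag{3}$$
Since $\hat M_h\le k-1$, every action after the first has $y_v(b_t,a_t)\le k$, whatever the samples are.

### 4.2 Padded cuts

Put $\xi=1/(8n)$.

**Lemma 5.** *Let $\rho$ be the lookahead plan for $(v,s,a)$, where $y_v(s,a)\le k$. From $A\cdot\operatorname{poly}(n,k,1/\delta,\log(A/\beta'))$ simulations of $\rho$ one can compute numbers $\hat\mu(j)\ge0$, $p(j)>0$ and $\hat\kappa$ such that, with probability at least $1-\beta'$,*
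$$|\hat\mu(j)-\mu^\rho(j)|\le\xi p(j)\ \text{ for all }j,\qquad \sum_jp(j)y_v(j)\le\frac\delta4,\qquad \kappa^\rho-\delta\le\hat\kappa\le\kappa^\rho.\tag{4}$$

We call $p$ the *padding*. The *cut* of $\rho$ is the following linear inequality in $u\in\mathbb R^{\mathcal S}$:
$$\sum_j\big(\hat\mu(j)+p(j)\big)\,y_u(j)\ge\hat\kappa.\tag{5}$$
Up to a relaxed constant, it is the true constraint $G^\rho(u)\le0$ plus a positive combination of one-step constraints. The coefficients of that combination are unknown, but they lie within a factor $1\pm\xi$ of $p(j)$. The next lemma shows that this knowledge is enough.

**Lemma 6.** *Let two corner policies use finitely many plans and satisfy $\theta^{-1}\sigma\le\sigma'\le\theta\sigma$ entrywise. Then, for every discount factor,*
$$v^\circ(s_0)-V^{\sigma'}(s_0)\le\theta^{2n}\big(v^\circ(s_0)-V^\sigma(s_0)\big).$$

### 4.3 Algorithm

Let $D=(1+\max|R|)/(1-\gamma)$. SCP-SR has three stages.

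**Search** Run the ellipsoid method on the box $[-D,D+2]^{\mathcal S}$ until the remaining volume is below $(\delta(1-\gamma))^n$. Answer each query $v$ as follows.

1. If $v$ violates a box constraint or a constraint $y_v(j)\ge0$, return that constraint.
2. Otherwise estimate every $q_v(s,a)$ within $\delta$. If all estimates are at most $4\delta$, *accept* $v$ and return the half-space $u(s_0)\le v(s_0)$.
3. Otherwise pick $(s,a)$ whose estimate exceeds $4\delta$. Store its lookahead plan and the cut (5), and return the cut.

**Linear program** Minimize $u(s_0)$ subject to $u\le D$, $y_u\ge0$ and the stored cuts. Let $\lambda$ be the optimal value. Let $x_j$ and $x_i$ be optimal multipliers of the one-step constraint $j$ and of the cut $i$.

**Policy** Give the stored plan $i$ the weight $x_i$, and give the one-step plan $j$ the weight $x_j+\sum_ix_ip_i(j)$. At each corner, draw one of the plans that start there, with probability proportional to its weight. If all these weights vanish, use a fixed one-step plan.

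### 4.4 Consequences

**Corollary 7.** *The following hold with the time and confidence of Theorem 3.*

*(a) If every reward is at most $-c_0<0$, the total cost of the returned policy is at most $\big(1+\frac{c}{kc_0}\big)\big(1+\frac{\delta c}{c_0}\big)$ times the optimal cost.*

*(b) The long-run value $\lim_{\gamma\to1}(1-\gamma)V^*(s_0)$ exists, and one can compute an interval of length $c(1/k+\delta)$ containing it.*

*(c) Suppose a POMDP without requests has an optimal value function $V$ with $\sum_sb(s)V(s)-V(b)\le c$ for all $b$. Then one can compute an interval of length $c(1/k+\delta)$ containing $(1-\gamma)V(s_0)$.*

## 5 Lower Bounds

**Theorem 8.** *Assume SETH and let $\eta>0$. The following statements hold for $\varepsilon$-planners and for $\varepsilon$-estimators, even when $|\Omega|=1$.*

*(a) For fixed $0<\varepsilon<c$, none runs in time $A^{\lceil c/\varepsilon\rceil-\eta}\operatorname{poly}(n,\ell,1/(1-\gamma))$.*

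*(b) For fixed $A\ge2$, with $\varepsilon$ part of the input, none runs in time $A^{(1-\eta)c/\varepsilon}\operatorname{poly}(n,\ell,1/(1-\gamma),c/\varepsilon)$.*

*Proof.* The environment will repeatedly test an assignment supplied by the agent. It uses the algebraic test of Aaronson and Wigderson (2009), and keeps the secret of the test in its hidden state.

**The test** Take a formula with $N$ variables and $O(N)$ clauses. Repeating clauses if needed, arrange them in a $d\times d$ array with $d=O(\sqrt N)$. Split the variables into $K$ nearly equal blocks, and choose a prime $q\in[KdN,2KdN]$.

An assignment to block $i$ determines polynomials $f_{i,1},\dots,f_{i,d}$ over $\mathbb F_q$, each of degree below $d$. For $1\le h\le d$, the value $f_{i,j}(h)$ is $0$ if the block satisfies clause $(h,j)$, and $1$ otherwise. For a full assignment put
$$F=\sum_{j=1}^d\prod_i f_{i,j}.$$
Then $F(h)$ is the number of violated clauses in row $h$.

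Call a polynomial a *claim* if it has degree below $Kd$ and vanishes at $1,\dots,d$. Since $q>d$, the assignment is satisfying exactly when $F$ is a claim. Otherwise any given claim agrees with $F$ at a uniform $\omega\in\mathbb F_q$ with probability at most $1/N$.

**The model for (a)** Let $K=\lceil1/\varepsilon\rceil$ and $k=K-1\ge1$, so that $\varepsilon<1/k$. Number the blocks $0,\dots,k$. An action consists of an assignment to one block and a claim. The blocks are read in the order
$$0,1,\dots,k,\ k-1,\dots,0,\ 1,\dots$$
Round $r\ge1$ consists of the times $(r-1)k,\dots,rk$. It reads every block once, and it shares its last action with the next round. This overlap fits $k+1$ blocks into a period of $k$ steps.

After the first action of a round, the environment draws a fresh secret $\omega$. The state stores the time modulo $2k$, the secret, and the $d$ products of the $f_{i,j}(\omega)$ over the blocks read so far in the round. At time $rk$, the state and the action determine $F(\omega)$. The reward is $-1$ if the claim in that action disagrees with $F$ at $\omega$. All other rewards are $0$.

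We have $n=2^{o(N)}$ and $A=2^{N/K+o(N)}$, and the model can be built in time $2^{N/K+o(N)}$. If the formula is satisfiable, repeating a satisfying assignment and its polynomial gives $V^*(s_0)=0$.

**The cost of a round** Fix any policy. Let $\alpha_r$ be the probability that round $r$ reads a satisfying assignment. Charge to round $r$ its penalty and the requests made at times $(r-1)k+1,\dots,rk$. No cost is charged twice.

Condition on the agent's coins and on the history through time $(r-1)k$. Until the first of these requests, the agent's behavior does not depend on the new secret. Hence, with probability at least $1-\alpha_r-1/N$, the round incurs a request or a penalty. It follows that
$$-(1-\gamma)V^\pi(s_0)\ge(1-\gamma)\sum_{r=1}^m\gamma^{rk}\big(1-\alpha_r-1/N\big)\qquad\text{for every }m.\tag{6}$$
Since $(1-\gamma)\sum_{r\ge1}\gamma^{rk}\to1/k$ as $\gamma\to1$, there are constants $\gamma$, $m$ and $\alpha>0$ with
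$$(1-\gamma)(1-2\alpha)\sum_{r=1}^m\gamma^{rk}>\varepsilon.$$

Let $N\ge1/\alpha$. By (6), a policy with normalized value at least $-\varepsilon$ has $\alpha_r>\alpha$ for some $r\le m$. So on a satisfiable formula, simulating the output of an $\varepsilon$-planner for $m$ rounds finds a satisfying assignment with constant probability. On an unsatisfiable formula the normalized value is below $-\varepsilon$, so an $\varepsilon$-estimator also decides satisfiability. The time bound in (a) would give total time $2^{(1-\eta/K)N+o(N)}+2^{N/K+o(N)}$, contradicting SETH.

**Part (b)** We may assume $\eta<1$. Take $K=\lceil N^{1/4}\rceil$ and use disjoint rounds. In each round the agent spells out the blocks and then a claim in base $A$. A block or a claim has $O(N^{3/4}\log N)$ bits, so a round lasts $k=(1+o(1))N/\log_2A$ steps. The state also stores the position in the round and the digits of the current block or claim, so still $n=2^{o(N)}$.

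Charging each round its own penalty and requests gives (6) again. Choose $\gamma=1-k^{-2}$, $m=k^2$, $\alpha=\eta/8$ and $\varepsilon=(1-\eta/2)/k$. Then $(1-\gamma)\sum_{r\le m}\gamma^{rk}=(1-o(1))/k$, so the argument above applies for large $N$. It decides satisfiability in time $2^{(1-\eta)N/(1-\eta/2)+o(N)}$, again contradicting SETH. ∎

Theorems 3 and 8 show that, under SETH, the exponent of $A$ is exactly $\lceil c/\varepsilon\rceil$. For fixed $A$ they give the complexity $2^{\Theta(c/\varepsilon)}$, up to polynomial factors.

**Belief certificates** A *belief certificate* consists of a finite set $\mathcal B$ of beliefs containing the corners, and numbers $u(b)$ satisfying
$$u(b)\ge R(b,a)+\gamma\sum_oP(o\mid b,a)\,\bar u(\tau(b,a,o))\qquad(b\in\mathcal B,\ a\in\mathcal A).\tag{7}$$
Here $\bar u$ is the lower convex envelope of $u$. Upper bounds obtained from the MDP values by Bellman backups and convex interpolation satisfy (7). This covers the nodes generated by AEMS-SR with the Q-MDP bound. It also covers the points stored by HSVI (Smith and Simmons, 2004) when it is initialized with MDP values.

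**Theorem 9.** *Fix $0<\varepsilon<c$ and an integer $h\ge1$. There are POMDP-SRs with a fixed discount, $|\Omega|=1$, arbitrarily large $A$ and $n=O(A^{1/h})$ that have the following property. Every belief certificate with $(1-\gamma)(u(s_0)-V^*(s_0))\le\varepsilon$ has $\Omega(A^{\lceil c/\varepsilon\rceil})$ belief-action pairs.*

*Proof.* Let $k=\lceil1/\varepsilon\rceil-1$, $d=kh$ and $\phi=(1-\gamma)\gamma^k/(1-\gamma^k)$. Choose constants $\gamma$ and $m$ with $1-d/m-\varepsilon/\phi>0$, and take any prime $q>m$.

An action consists of $h$ elements of $\mathbb F_q$ and a set $Z\subset\{1,\dots,m\}$ with $|Z|<d$. The actions at times $(r-1)k,\dots,rk-1$ list the coefficients of a polynomial $f$ of degree below $d$. After the first of them, the environment draws a uniform secret $\omega\in\{1,\dots,m\}$ and starts evaluating $f(\omega)$ by Horner's rule. The state stores the time modulo $k$, the secret and the partial value. At time $rk$ the reward is $-1$ unless $\omega\in Z$, and all other rewards are $0$.

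Thus $A=\Theta(q^h)$ and $n=O(q)$. The argument for (6) gives $(1-\gamma)V^*(s_0)\le-\phi(1-d/m)$.

Now take a certificate, and fix a minimizing convex decomposition for every $\bar u$ in (7). These decompositions define an MDP on $\mathcal B$, and (7) implies that $u(s_0)$ is at least the value of any strategy in it. By induction, the current point of $\mathcal B$ is supported on states reachable under the actions played so far. At time $rk$, it is therefore supported on pairs $(\omega,f(\omega))$.

Consider the strategy that draws all coefficients uniformly. Whenever the current point contains fewer than $d$ secrets, it names them all in $Z$. A point that contains at least $d$ secrets is compatible with at most one $f$. So the expected penalty of each round is at most $|\mathcal B|/q^d$, and
$$\varepsilon\ge\phi\big(1-d/m-|\mathcal B|/q^d\big).$$
Hence $|\mathcal B|=\Omega(q^d)=\Omega(A^k)$, and there are $\Omega(A^{k+1})$ belief-action pairs. ∎

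## 6 Related Work

**State requests in POMDPs** Costly access to the state has been studied as cost-effective sensing (Hansen, 1994), oracular POMDPs (Armstrong-Crews and Veloso, 2007), minimal disclosure (Bertrand and Genest, 2011) and ACNO-MDPs (Nam et al., 2021). Limiting the time between observations goes back at least to Hansen, and Lemma 1 is an elementary analysis of that idea. The closest guarantee we know is due to Kapoor and Nair (2025), for models without free observations. They bound the error of depth $k$ by $\gamma^kc/(1-\gamma)$, which requires $k$ of order $\log(c/\varepsilon)/(1-\gamma)$ for loss $\varepsilon$. We take the model, the graph on corners and the matrix $\Psi$ from Avalos et al. (2024).

**Tractable POMDPs** Quasi-polynomial planning is possible when the free observations are sufficiently informative (Golowich et al., 2023; Dobson et al., 2026). When the state is revealed at random times, approximating the long-run value is EXPTIME-complete (Asadi et al., 2026). Theorem 3 assumes nothing about the free observations and uses only the agent's control over requests.

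**Techniques** Lemma 2 is a form of potential-based shaping (Ng et al., 1999). Lemma 4 combines sparse sampling (Kearns et al., 2002) with multilevel Monte Carlo (Giles, 2008), which Beck et al. (2023) applied to Bellman equations. Recovering a mixture from an approximate separation oracle follows Carr and Vempala (2002). Lemma 6 is an entrywise perturbation bound of the kind proved by O'Cinneide (1993). The padded cuts are what allow these tools to work together at exponentially long horizons.

The view of a hidden state as the memory of a verifier comes from Condon and Lipton (1989). Abboud et al. (2017) brought the Aaronson–Wigderson test into fine-grained complexity, and Karthik et al. (2019) extended their approach to several blocks. Our reduction adds overlapping rounds in which a request defeats only one test, and this yields the exact exponent.

## 7 Conclusion

For planning with state requests, the effective search depth is $\lceil c/\varepsilon\rceil$. The horizon, the reward scale and the numbers of states and observations do not affect this exponent. It cannot be lowered by belief certificates, nor by any algorithm unless SETH fails.

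Two limitations remain. For a fixed number of actions, the bases of our upper and lower bounds differ by a factor $O(\log A)$. Also, SCP-SR has large constants, and we have not evaluated it experimentally.

## References

- S. Aaronson and A. Wigderson. Algebrization: a new barrier in complexity theory. *ACM TOCT*, 2009.
- A. Abboud, A. Rubinstein and R. Williams. Distributed PCP theorems for hardness of approximation in P. *FOCS*, 2017.
- N. Armstrong-Crews and M. Veloso. Oracular partially observable Markov decision processes: a very special case. *ICRA*, 2007.
- A. Asadi, K. Chatterjee and D. Lurie. The complexity of approximating the value in revealing POMDPs with long-run average objectives. arXiv:2609.01099, 2026.
- R. Avalos, E. Bargiacchi, A. Nowé, D. Roijers and F. Oliehoek. Online planning in POMDPs with state-requests. *RLC*, 2024.
- C. Beck, A. Jentzen, K. Kleinberg and T. Kruse. Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems. arXiv, 2023.
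- N. Bertrand and B. Genest. Minimal disclosure in partially observable Markov decision processes. *FSTTCS*, 2011.
- R. Carr and S. Vempala. Randomized metarounding. *Random Structures & Algorithms*, 2002.
- A. Condon and R. Lipton. On the complexity of space bounded interactive proofs. *FOCS*, 1989.
- O. Dobson, V. Jog and C. H. M. Shiu. Quasipolynomial-time planning for decodable POMDPs. arXiv:2611.09778, 2026.
- M. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 2008.
- N. Golowich, A. Moitra and D. Rohatgi. Planning and learning in partially observable systems via filter stability. *STOC*, 2023.
- M. Grötschel, L. Lovász and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- E. Hansen. Cost-effective sensing during plan execution. *AAAI*, 1994.
- R. Impagliazzo and R. Paturi. On the complexity of k-SAT. *JCSS*, 2001.
- R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.
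- V. Kapoor and J. Nair. MDPs with a state sensing cost. arXiv:2505.03280, 2025.
- Karthik C. S., B. Laekhanukit and P. Manurangsi. On the parameterized complexity of approximating dominating set. *JACM*, 2019.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- C. Lusena, J. Goldsmith and M. Mundhenk. Nonapproximability results for partially observable Markov decision processes. *JAIR*, 2001.
- O. Madani, S. Hanks and A. Condon. On the undecidability of probabilistic planning and related stochastic optimization problems. *Artificial Intelligence*, 2003.
- H. Nam, S. Fleming and E. Brunskill. Reinforcement learning with state observation costs in action-contingent noiselessly observable Markov decision processes. *NeurIPS*, 2021.
- A. Ng, D. Harada and S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
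- C. O'Cinneide. Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik*, 1993.
- T. Smith and R. Simmons. Heuristic search value iteration for POMDPs. *UAI*, 2004.

## Appendix: Proofs

### Proof of Lemma 4

We use induction on $h$. Within the same budget we also construct estimates $\hat W_h^i(b)$ of $W_h(b)$ with $L^2$ error at most $k2^{-i}$. For $h=0$ or $i=0$, the estimate $0$ suffices.

Fix $b$ and $a$, and put $I=i+5$. For each $1\le e\le I$, sample $8^{I-e}$ independent successors $b'$ of $(b,a)$, and average
$$\hat W^e_{h-1}(b')-\hat W^{e-1}_{h-1}(b').$$
All recursive calls use fresh randomness, and a sample in which the episode ends contributes $0$. Let $Z$ be the sum of the $I$ averages.

The expectations telescope, so $Z$ estimates $M_h(b,a)$ with bias at most $k2^{-I}$. Each difference has $L^2$ norm at most $3k2^{-e}$, so
$$\operatorname{Var}Z\le\sum_{e=1}^I9k^24^{-e}8^{e-I}\le18k^24^{-I}.$$
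The $L^2$ error of $Z$ is therefore at most $\Delta=5k2^{-I}$.

Let $m=2+\lceil\log_2A\rceil$. Let $\hat M_h(b,a)$ be the median of $2m-1$ independent copies of $Z$, clipped to $[0,k-1]$. Its error exceeds $t\Delta$ only if at least $m$ copies have such an error, which has probability at most $(4/t^2)^m$. For $t\ge4$, a union bound over the actions gives probability at most $A(4/t^2)^m\le16/t^4$. Hence
$$\mathbb E\max_a|\hat M_h(b,a)-M_h(b,a)|^2\le\Delta^2\Big(16+\int_4^\infty32t^{-3}\,dt\Big)=17\Delta^2.$$
The $L^2$ error is thus at most $\frac{21}{32}k2^{-i}$.

Define $\hat W_h^i(b)$ by substituting these estimates in (2) and rounding to a multiple of $2^{-i-2}$, which keeps the numbers short. Its error is at most $k2^{-i}$. The cost is
$$O(Am)\sum_{e=1}^I8^{I-e}\Lambda^{h-1}16^e=O(Am)\,\Lambda^{h-1}16^i,$$
which is at most $\Lambda^h16^i$ when $C_0$ is large. ∎

### Proof of Lemma 5

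Put $J=nA$, $B=k(k+1)$, $\zeta=\delta/(16B)$ and $w_j=1+y_v(j)$. For $j=(s',a')$, one simulation of $\rho$ yields
$$X_j=w_j\sum_{t<T}\gamma^tb_t(s')\,\mathbf 1\{a_t=a'\}.$$
Its mean is $m_j=w_j\mu^\rho(j)$. Every action played has $y_v(b_t,a_t)\le k$, so $X_j\ge0$ and $\sum_jX_j\le B$ surely.

Let $L=\ln(4J/\beta')$, and let $\hat m_j$ be the average of $X_j$ over $N\ge32JL/(\xi\zeta)^2$ simulations. By Bernstein's inequality, with probability at least $1-\beta'/2$, every $j$ satisfies
$$|\hat m_j-m_j|\le\sqrt{\frac{2Bm_jL}{N}}+\frac{2BL}{3N}\le\frac{\xi\zeta}{6}\Big(m_j+\frac BJ\Big).$$
This implies $|\hat m_j-m_j|\le\frac{\xi\zeta}5(\hat m_j+B/J)$. Define
$$\hat\mu(j)=\frac{\hat m_j}{w_j},\qquad p(j)=\frac{\zeta(\hat m_j+B/J)}{w_j}.$$
Then $|\hat\mu(j)-\mu^\rho(j)|\le\xi p(j)/5$, and $\sum_jp(j)y_v(j)\le2\zeta B=\delta/8$.

By Hoeffding's inequality, the same simulations estimate $\kappa^\rho$ within $\delta/4$ with probability at least $1-\beta'/2$. Subtracting $\delta/2$ from this estimate gives $\hat\kappa$.

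Each inequality in (4) holds with room to spare, and $p(j)\ge\zeta B/(Jw_j)$. All these quantities can therefore be computed on a common binary grid of polynomial bit length. ∎

### Proof of Lemma 6

Row $s$ of $I-P^\sigma$ is $\sum_\rho\sigma(\rho\mid s)(\mathbf 1_s-P^\rho)$. By multilinearity, the determinant of this matrix is a homogeneous polynomial of degree $n$ in the probabilities $\sigma(\rho\mid s)$. Each entry of its adjugate is such a polynomial of degree $n-1$.

The coefficients of these polynomials are the determinants and adjugate entries for deterministic choices of plans. For such a choice, with matrix $P$, the matrix $I-xP$ is invertible for all $x\in[0,1]$, so $\det(I-P)>0$. The adjugate is $\det(I-P)\sum_tP^t$, which is nonnegative. All coefficients are therefore nonnegative.

Cramer's rule now gives $\Psi^{\sigma'}\le\theta^{2n-1}\Psi^\sigma$ entrywise. Apply (1) with $v=v^\circ$, and use $\sigma'\le\theta\sigma$ and $-G^\rho(v^\circ)\ge0$. ∎

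### Proof of Theorem 3

We prove the theorem with $14\delta$ in place of $\delta$, which suffices after rescaling. We use two facts about the ellipsoid method (Grötschel et al., 1988, Chapters 3 and 6).

- Given a box and a target volume, it makes polynomially many queries of polynomial bit length. Suppose each answer is a closed half-space whose interior excludes the query. Then the part of the box that lies in all the answers has volume below the target.
- A feasible bounded linear program with $n$ variables and $m$ constraints can be solved, with optimal multipliers, in time $m$ times a polynomial in $n$, $\log m$ and the bit length of one constraint.

**Running time** The search makes $\operatorname{poly}(n,\ell,\log(1/\delta))$ queries. In step 2 we apply Lemma 4 at each corner with $k2^{-i}\le\delta/2$. One application gives all estimates at that corner within $\delta$ with probability at least $3/4$. Medians of repeated applications make the failure probability as small as required.

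In step 3, each simulation makes at most $k-1$ lookahead decisions, each of depth at most $k-1$. By Lemma 5, this step costs $A\Lambda^{k-1}$ times a polynomial. The final program has $nA$ one-step constraints and polynomially many others. Powers of $k$ are absorbed in $C^k$, so the stated time bound follows. A decision of the returned policy needs at most one draw of a plan and one application of Lemma 4.

By a union bound, with probability at least $1-\beta$, every estimate in step 2 is within $\delta$ and every stored cut satisfies (4). We work on this event.

**The cuts are correct** In step 3 the estimate of $q_v(s,a)$ is positive, so $y_v(s,a)\le k$ and Lemma 5 applies. Also $q_v(s,a)\ge3\delta$, so (3) gives $G^\rho(v)\ge2\delta$. By Lemma 2 and (4),
$$\sum_j(\hat\mu(j)+p(j))\,y_v(j)\le\kappa^\rho-2\delta+\delta/2<\hat\kappa.$$
So the query violates its cut. On the other hand, $y_{v^\circ}\ge0$ and $G^\rho(v^\circ)\le0$, which gives
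$$\sum_j(\hat\mu(j)+p(j))\,y_{v^\circ}(j)\ge\sum_j\mu^\rho(j)\,y_{v^\circ}(j)\ge\kappa^\rho\ge\hat\kappa.$$
Since also $v^\circ\le D$, the vector $v^\circ$ is feasible for the final program. Any $u$ with $y_u\ge0$ satisfies $u\ge-D$, as one sees at its smallest coordinate. The program therefore has an optimal solution $u^*$, and $\lambda\le v^\circ(s_0)$.

**The value is accurate** Consider the cube of side $\delta(1-\gamma)$ centered at $u^*+\delta\mathbf 1$. It lies in the search box, and each of its points $u$ satisfies
$$y_u(j)-y_{u^*}(j)\ge\delta(1-\gamma)-\tfrac12(1+\gamma)\,\delta(1-\gamma)\ge0.$$
The cuts have nonnegative coefficients, so the whole cube satisfies every answer given in steps 1 and 3.

The cube has the target volume, so one of its points violates an answer given in step 2. Thus some accepted $v$ has $v(s_0)\le\lambda+2\delta$. At this $v$, every plan has surplus at most $5\delta$. Apply (1) to the corner policy that attains $v^\circ$. Its discounted number of plans is at most $H^\circ$, so $v^\circ(s_0)\le v(s_0)+5\delta H^\circ$. Since $H^\circ\ge1$,
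$$\lambda\le v^\circ(s_0)\le\lambda+7\delta H^\circ.\tag{8}$$
Together with Lemma 1, this places $(1-\gamma)V^*(s_0)$ between $(1-\gamma)\lambda$ and $(1-\gamma)\lambda+\gamma/k+7\delta$.

**The policy is accurate** Let $z_s\ge0$ be the multipliers of the constraints $u(s)\le D$. Strong duality gives the following identity for all $u$:
$$u(s_0)-\lambda=\sum_sz_s(D-u(s))+\sum_jx_jy_u(j)+\sum_ix_i\Big(\sum_j(\hat\mu_i(j)+p_i(j))\,y_u(j)-\hat\kappa_i\Big).$$
Let $\mu_i$ and $\kappa_i$ be the true quantities of the stored plan $i$. Define ideal weights on the stored and one-step plans by
$$x_i^*=x_i,\qquad x_j^*=x_j+\sum_ix_i\big(p_i(j)+\hat\mu_i(j)-\mu_i(j)\big).$$
By (4), each ideal weight lies between $1-\xi$ and $1+\xi$ times the weight used by the algorithm. By Lemma 2, the identity becomes
$$u(s_0)-\lambda=\sum_sz_s(D-u(s))-\sum_\rho x^*_\rho G^\rho(u)+\sum_ix_i(\kappa_i-\hat\kappa_i).\tag{9}$$

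Let $X(s)$ be the total ideal weight of the plans that start at $s$. Let $\sigma^*$ draw plans in proportion to the ideal weights, and let it agree with the returned policy where $X(s)=0$. Comparing the linear parts of (9) gives
$$X^\top(I-P^{\sigma^*})=(\mathbf 1_{s_0}+z)^\top.$$
Since $z\ge0$, it follows that $X(s)\ge\Psi^{\sigma^*}(s_0,s)$ for all $s$. Now use (1), and then (9) at $u=v^\circ$:
$$v^\circ(s_0)-V^{\sigma^*}(s_0)\le-\sum_\rho x^*_\rho G^\rho(v^\circ)\le v^\circ(s_0)-\lambda.$$

The returned policy $\sigma$ is within a factor $\theta=(1+\xi)/(1-\xi)$ of $\sigma^*$, and $\theta^{2n}\le e^{4/7}<2$. Lemma 6 and (8) give
$$v^\circ(s_0)-V^\sigma(s_0)\le14\delta H^\circ.\tag{10}$$
By Lemma 1, the loss of $\sigma$ is at most $\gamma/k+14\delta$. ∎

### Proof of Corollary 7

(a) Every policy has $H^\pi\le-V^\pi(s_0)/c_0$. Substitute this in Lemma 1 and in (10), and rescale $\delta$.

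(b) Fix one deterministic plan at each corner. The entries of $R^\rho$ and $P^\rho$ are polynomials in $\gamma$ of degree at most $k$. Their coefficients have a common denominator and $O(k\ell)$ bits.

Put $x=1-\gamma$. By Cramer's rule, the normalized value of this policy is $f(x)/g(x)$ for integer polynomials $f$ and $g$. In each of them, the absolute values of the coefficients sum to at most $M=2^{\operatorname{poly}(n,k,\ell)}$. The ratio is bounded as $x\to0$, so after cancelling powers of $x$ we have $|g(0)|\ge1$. For $x\le1/(2M)$, the ratio is then within $4M^2x$ of its limit.

There are finitely many such policies, so $(1-\gamma)v^\circ(s_0)$ converges at the same rate to a limit $g_k$. Lemma 1 holds for every $k$. It therefore shows that $(1-\gamma)V^*(s_0)$ converges, with a limit in $[g_k,g_k+1/k]$. Run SCP-SR with $1-\gamma=\delta/(4M^2)$, which has polynomial bit length. By (8), this locates $g_k$ in an interval of length $9\delta$. Rescale $\delta$.

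(c) Under the hypothesis, the request option never exceeds $V(b)$ in the Bellman equation. So $V$ also solves the Bellman equation of the POMDP-SR with price $c$. The two optimal values coincide, and Theorem 3 applies. ∎
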